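# Total Weighted Completion Time on Parallel Machines with Arbitrary Processing Capacity: Approximation and Nearly Tight Streaming Bounds with Few Omitted Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider total weighted completion time on $m$ parallel machines whose processing capacities change arbitrarily over time and may drop to zero. No finite approximation ratio is attainable unless P = NP. We show that the difficulty is confined to a few jobs. For $n$ jobs with integer weights at most $W$, a deterministic algorithm, polynomial in the input length and $1/\epsilon$, schedules all but $\mathrm{poly}(\log(nW),1/\epsilon)$ jobs at a cost of at most $1+\epsilon$ times the optimum for all jobs. The number of machines is part of the input.

In the data stream model, we determine how memory trades against the number $k$ of omitted jobs, up to factors polynomial in $1/\epsilon$ and the logarithms of the input parameters. Once $k$ exceeds a threshold of that order, a one-pass sketch of about $1+m/k$ bits yields a value between the optimum with $k$ jobs omitted and $1+\epsilon$ times the full optimum. Conversely, $\Omega(m/k)$ bits are necessary, even with randomization and a constant number of passes.

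## 1. Introduction

Baker and Nuttle [1] asked in 1980 how jobs should be sequenced on a resource whose availability changes with time. The question returned in 2016 in the multitasking model of Hall, Leung and Li [11], where routine work takes up part of a team's capacity. Fu, Huo and Zhao carried the model to parallel machines [7] and to data streams [8, 9]. In [9] they approximate the total completion time within $1+\epsilon$ in one pass, provided that the number of machines is constant and no capacity falls below a positive constant. They close by asking what can be done when one machine has arbitrary capacity.

Shutdowns, maintenance and shifts motivate the model, and they can violate that lower bound on every machine. We therefore let all capacities be arbitrary. One obstacle is immediate. If all machines stop for a long time, then any finite ratio requires deciding whether the jobs fit before the stop, which is a bin packing problem. This obstacle does not say how many jobs are affected. We ask how many jobs must be set aside before the rest can be scheduled at essentially the optimal cost, and how the answer changes when the jobs cannot be stored.

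Standard tools give two benchmarks. Rounding an assignment relaxation as in [18] may lose a job on every machine, and a quantile summary that is accurate to $k$ jobs has about $n/k$ entries. We show that omitting polylogarithmically many jobs is enough, and that the memory is governed by $m/k$ rather than $n/k$.

### 1.1 Problem Definition

We are given a set $N$ of $n\ge2$ jobs. Job $j$ has an integer *size* (processing time) $p_j\in[1,p_{\max}]$ and an integer weight $w_j\in[1,W]$. The *volume* of a collection of jobs is its total size.

Machine $M_i$, $1\le i\le m$, has a piecewise constant capacity $\alpha_i(\tau)\in[0,1]$, given by rational breakpoints and values. Write $A_i(\tau)=\int_0^\tau\alpha_i$. Each job runs on one machine and pauses while the capacity is zero. Its completion time $C_j$ is the first time at which $A_i$ reaches the volume of $j$ and its predecessors on $M_i$. Consequently, jobs with deadlines can all meet them on $M_i$ exactly when, for every $\tau$, those due by $\tau$ have volume at most $A_i(\tau)$.

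The cost of a schedule is $\sum w_jC_j$ over the scheduled jobs. Let $\mathrm{OPT}$ be the least cost of scheduling all jobs, and let $\mathrm{OPT}_k$ be the least cost when at most $k$ jobs may be omitted. To keep $\mathrm{OPT}$ finite, we assume that some machine has positive capacity in its last, unbounded interval. We denote the problem by $P,\alpha_i\mid\ \mid\sum w_jC_j$.

In the streaming version, $P,\alpha_i\mid stream\mid\sum w_jC_j$, the jobs arrive in arbitrary order. The capacities and the numbers $n,p_{\max},W$ are known in advance. Memory means the memory kept while the stream is read, and the final computation is accounted for separately, as in [9]. Throughout, $0<\epsilon\le1$, logarithms are binary, and
$$L=\epsilon^{-1}\log(mnp_{\max}W/\epsilon).$$

### 1.2 Literature Review

On a single machine of varying speed, total weighted completion time has an approximation scheme, due to Megow and Verschae [19]. For parallel machines, [7] proves inapproximability under arbitrary capacities. It also gives a scheme for unit weights and constant $m$ under lower bounds on capacities, and asks for one when $m>2$ and several machines are arbitrary. Omitting jobs is an established relaxation for other scheduling problems [4, 10].

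Our rounding builds on bin packing. Karmarkar and Karp [15] use $O(\log^2\mathrm{OPT})$ extra bins, and Hoberg and Rothvoss [12] use $O(\log\mathrm{OPT})$. An extra bin may hold very many items, so these results do not bound the number of omitted jobs. Schemes for multiple knapsack [13] may lose an $\epsilon$ fraction of the items. We borrow the grouping and shifting of sorted lists from [15], the use of prefix discrepancy from [6], and the idea of intermediate containers from [12].

Under the data stream model, Cormode and Veselý [5] estimate the number of bins from quantile summaries, and [8] treats makespan under varying capacity. Our sketch is assembled from relative-error quantile summaries of the kind given by Zhang and Wang [22].

### 1.3 New Contribution

The first two results hold for arbitrary capacities and any number of machines.

1. In time polynomial in the input length and $1/\epsilon$, we schedule all but $O(\epsilon^{-2}\log^2(nW/\epsilon)\log^3n)$ jobs at cost at most $(1+\epsilon)\mathrm{OPT}$ (Theorem 9).
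2. For $k\ge cL^5$, where $c$ is an absolute constant, one pass with $(1+m/k)L^{O(1)}$ bits yields $Z$ with $\mathrm{OPT}_k\le Z\le(1+\epsilon)\mathrm{OPT}$ (Theorem 15). This algorithm returns a value, not a schedule. Its final computation takes time and space polynomial in the input length and $1/\epsilon$.
3. The factor $m/k$ is necessary (Theorem 16). The dependence on $W$ in the first result cannot be removed unless P = NP (Theorem 17).
4. If one machine always has capacity at least a positive constant and $W$ is quasi-polynomial, there is a quasi-polynomial time approximation scheme that omits no job, for any number of machines (Corollary 10).

## 2. An Approximation Scheme with Few Omitted Jobs for $P,\alpha_i\mid\ \mid\sum w_jC_j$

We first solve a problem with $d$ possible completion dates and arbitrary costs.

**Definition 1.** An instance of the *date problem* consists of the jobs, bounds $a_{it}\ge0$, costs $c_{jt}\ge0$ for $1\le t\le d$, and a budget $B$. A *dating* is a partition $J_1,\dots,J_d$ of the jobs, and its cost is $\sum_t\sum_{j\in J_t}c_{jt}$. The *load vector* $(v_1,\dots,v_d)$ of a machine lists the volume that it receives from each $J_t$. It is *feasible* for $M_i$ if $v_1+\dots+v_t\le a_{it}$ for all $t$. The instance is *solvable* if some dating of cost at most $B$ admits an assignment of all jobs with feasible load vectors.

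**Definition 2.** A *pattern* is a multiset of *slots*, each with a date and a size, with at most $2n$ slots of each date. Its load vector lists the total slot size for each date. A *$T$-fold cover of deficiency $\kappa$* of a dating gives $T$ patterns to every machine. For all $t$ and $x>0$, the $mT$ patterns must together contain at least
$$T\big(|\{j\in J_t:p_j\ge x\}|-\kappa\big)$$
slots of date $t$ and size at least $x$.

The algorithm has two stages.

- **Stage 1:** Find a cheap dating and a cover of it by feasible patterns.
- **Stage 2:** Turn the cover into an assignment of almost all jobs.

### 2.1 Stage 1: Computing a Dating and a Cover

**Lemma 3.** In polynomial time we can either correctly report that the instance is not solvable, or find a dating of cost at most $B$ and a $T$-fold cover of deficiency 2. Here $T=3(ndm)^2$, and every pattern is feasible for its machine.

*Proof.* Number the jobs by nonincreasing size, and let
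$$Y=\Big\{y\ge0:\ \sum_ty_{jt}=1\text{ for all }j,\quad\sum_{j,t}c_{jt}y_{jt}\le B\Big\}.$$
A *configuration* of $M_i$ is a set of pairs $(j,t)$, read as slots of size $p_j$ and date $t$, whose load vector is feasible for $M_i$. A job may occur with several dates.

For nonnegative integer prices $\pi_{jt}$, a configuration of maximum price can be found by the dynamic program of Lawler and Moore [17]. Scan the pairs by date and keep the least volume for each total price. After date $t$, delete the entries whose volume exceeds $a_{it}$. The time is polynomial in the input length and the largest price.

We use Blackwell's approachability iteration [3]. If $Y$ is empty, report failure. Otherwise start from $R=0$ and repeat the following $T$ times, where $R^+$ is the positive part of $R$.

1. Set $\pi=\lfloor R^+\rfloor$, and find a vertex $y$ of $Y$ that minimizes $\pi\cdot y$.
2. Find a configuration of maximum price for each machine. Let $z$ be the sum of their incidence vectors.
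3. If $\pi\cdot y>\pi\cdot z$, report failure. Otherwise add $y-z$ to $R$.

A solvable instance never fails, because its solution is both a point of $Y$ and a sum of configurations. Prices never exceed $T$.

Put $e=y-z$. Its entries have absolute value at most $m$, and $\pi\cdot e\le0$. Hence
$$\|(R+e)^+\|_2^2\le\|R^++e\|_2^2\le\|R^+\|_2^2+2\|e\|_1+\|e\|_2^2\le\|R^+\|_2^2+3ndm^2.$$
At the end, $\|R^+\|_1\le\sqrt{nd}\sqrt{3ndm^2T}=T$. Let $\bar y\in Y$ be the average of the vectors $y$. For all $u$ and $t$, the configurations found contain at least $T(\sum_{j\le u}\bar y_{jt}-1)$ pairs $(j,t)$ with $j\le u$.

Finally, minimize the cost over all $y\ge0$ that satisfy $\sum_ty_{jt}=1$ for all $j$ and $\sum_{j\le u}y_{jt}\le\lceil\sum_{j\le u}\bar y_{jt}\rceil$ for all $u,t$. These constraints come from two laminar families, so the matrix is totally unimodular. An optimal vertex is therefore a dating. It costs no more than $\bar y$, and the configurations cover it with deficiency 2. ∎

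### 2.2 Stage 2: Rounding the Cover

A pattern may contain very many jobs, so we cannot afford to lose even one whole pattern. We instead cut patterns into blocks whose volumes lie within one job size of a power of two. Exchanging two such blocks wastes only a constant number of job sizes, however large the blocks are.

We need two lemmas on sorted lists. The first uses iterated rounding in the style of Beck and Fiala [2].

**Lemma 4.** Suppose that *options* are divided into groups of $T$. For each $g=1,\dots,G$, every option $o$ has a sequence
$$0=f_{og}(0)\le f_{og}(1)\le\dots\le f_{og}(q_g)\le1,$$
where $\frac1T\sum_of_{og}(q_g)\le n$. Every option also has a vector $v(o)$ with at most $G$ coordinates. In polynomial time we can find $x\ge0$, with sum 1 on every group, such that

- (a) $\sum_ox_ov(o)=\frac1T\sum_ov(o)$;
- (b) fewer than $16G$ entries of $x$ are fractional;
- (c) $\big|\sum_{o:x_o=1}f_{og}(u)-\frac1T\sum_of_{og}(u)\big|\le h$ for all $g,u$, where $h=O(G\log n)$ is an integer.

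We call an option *selected* if $x_o=1$, and a group *undecided* if it has no selected option.

*Proof.* Start with $x_o=1/T$. While the number $s$ of fractional entries is at least $16G$, perform the following phase on these entries only.

Let $a=\lfloor s/(16G)\rfloor$, and let $F_g(u)$ be the sum of $x_of_{og}(u)$ over the fractional entries. Ignore $g$ if $F_g(q_g)=0$. Otherwise, for $l=1,\dots,a$, let $u_l$ be the first $u$ with $F_g(u)\ge lF_g(q_g)/a$. Impose equations that preserve the group sums, the vector in (a), and the values of $F_g$ at $q_g$ and at all $u_l-1$ and $u_l$.

Each group involved has at least two fractional entries, so there are at most $s/2+G(2a+2)\le3s/4$ equations. Move to a vertex of their set of nonnegative solutions. At most $3s/4$ entries remain fractional.

The old and new functions $F_g$ are nondecreasing and agree at the preserved positions. They therefore differ everywhere by at most $F_g(q_g)/a$. Since $\sum_ox_of_{og}(q_g)$ never changes, we have $F_g(q_g)\le\min(s,n)$. The error of the phase is thus at most $32G\min(1,n/s)$. As $s$ decreases geometrically, the errors sum to $O(G\log n)$. Leaving out the last fractional entries adds less than $16G$.

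Each phase multiplies a common denominator of $x$ by one subdeterminant of the input data, scaled to integers. All bit lengths therefore stay polynomial. ∎

**Lemma 5.** Let $y_1\ge\dots\ge y_q$ with $y_1-y_q\le\rho$, and let positions $u_1<\dots<u_r$ be marked. Suppose that, for every $u$, the number of marks among the first $u$ positions differs from $u/T$ by at most an integer $h$. For $1\le a\le r-2h-1$ put
$$I_a=\{(a+h)T+1,\dots,(a+h+1)T\}.$$
These are disjoint subsets of $\{1,\dots,q\}$. Moreover, $y_u\le y_{u_a}$ for $u\in I_a$, and
$$\sum_a\Big(y_{u_a}-\min_{u\in I_a}y_u\Big)\le(2h+1)\rho.$$

*Proof.* We have $(a-h)T\le u_a\le(a+h)T$ for every $a$. Thus $I_a$ lies after $u_a$ and ends no later than $u_{a+2h+1}$. The sum is at most $\sum_a(y_{u_a}-y_{u_{a+2h+1}})$, which splits into at most $2h+1$ telescoping sums. ∎

We say that an assignment *respects* the patterns if the load vector of every machine is coordinatewise at most a convex combination of the load vectors of its own patterns. If the patterns are feasible, then so is such an assignment.

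**Lemma 6.** Suppose that all sizes lie in $(0,1]$ and every machine has $T$ patterns. Suppose also that the slots are copies of the jobs, with their dates, and that each job has exactly $T$ copies in total. In time polynomial in the length of this input, we can find an assignment that respects the patterns and leaves volume at most $V=O(d\log^3n)$ of each date unassigned.

*Proof.* Let $\ell=\lceil\log n\rceil$. A *block of level $b$* is a nonempty collection of copies of one date whose volume lies in $[2^b-1,2^b+1]$. We use two ways of cutting.

First, the copies of one date in a pattern split into at most one block of each level $0,\dots,\ell$. Their volume is at most $2^{\ell+1}$. For $b=\ell,\dots,1$, if the remaining volume exceeds $2^b$, remove a shortest prefix of volume at least $2^b$. What is left at the end has volume at most 2.

Second, a block of level $b\ge1$ splits into at most two blocks of level $b-1$, which we call its *halves*. Cut it at a boundary between copies that is within $1/2$ of its middle.

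The algorithm reserves space in *boxes*. A box belongs to one machine and one date, and has a size. It is either *open*, or *loaded* with $T$ blocks of one level, each of volume at most that size. Every job will have at most $T$ copies in loaded boxes. As blocks are nonempty, this gives the bound $\frac1T\sum_of_{og}(q_g)\le n$ in every use of Lemma 4 below.

The following *loading operation* takes a list of blocks of one date and level, sorted by nonincreasing volume. Some blocks are marked as in Lemma 5. It creates a box for each marked block, on that block's machine and of size equal to its volume. It loads the $a$-th box with the blocks in positions $I_a$. The last boxes, at most $2h+1$ of them, are open.

**Rounding algorithm**

1. *Choose patterns.* Cut every pattern into blocks. For each of the $G=d(\ell+1)$ pairs $g$ of a date and a level, form the sorted list of its blocks. Apply Lemma 4 with machines as groups, patterns as options, and load vectors as $v(o)$. Let $f_{og}(u)$ count the blocks of $o$ among the first $u$ of list $g$.

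   On an undecided machine, create an open box for each date, with size equal to the $x$-average load of that date. Mark the blocks of the selected patterns, and apply the loading operation to each list.

2. *Halve the blocks.* Treat each date separately. For $b=\ell,\dots,1$, form the sorted list of the halves of all blocks in loaded boxes of level $b$. Apply Lemma 4 with $G=1$, these boxes as groups, their blocks as options, and volume as $v(o)$. Let $2f_o(u)$ count the halves of $o$ among the first $u$.

   Unload the undecided boxes and declare them open. Mark the halves of the selected blocks. Replace the other boxes by the boxes that the loading operation creates, using $2h$ in place of $h$.

3. *Place jobs.* All loaded boxes now have level 0. For each date, list their copies by nonincreasing size, keeping the copies of each job consecutive. Apply Lemma 4 as in Step 2, with $2f_o(u)$ equal to the volume of the copies of $o$ among the first $u$. Undecided boxes become open. Replace the copies in selected blocks by distinct jobs, as described below.

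4. *Fill.* Put each remaining job into any open box of its date that has room for it.

After Step 1, the sizes of the boxes on a machine add up, date by date, to the $x$-average of its load vectors. Later steps only subdivide or shrink boxes. The assignment therefore respects the patterns.

Fix a date $t$. Let $\Psi$ be the total size of its open boxes plus the sum, over its loaded boxes, of the mean volume of their blocks. By Lemma 4(a), the total size of the boxes created in Step 1 equals the volume of $J_t$. By the same property, nothing is lost in Step 2 when we pass from mean volumes to selected blocks and undecided boxes. Thus $\Psi$ falls short of the volume of $J_t$ only through the loading operations.

By Lemma 5 with $\rho=2$, each loading operation loses $O(h)$ and opens $O(h)$ boxes. Step 1 has $\ell+1$ operations for this date, with $h=O(d\log^2n)$. Step 2 has $\ell$ operations, with $h=O(\log n)$. Including the undecided groups, both the loss and the number of open boxes are $O(d\log^3n)$.

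It remains to describe the replacement in Step 3, where $h=O(\log n)$. Let $y_u$ be the size at position $u$. Put $e_u=1-1/T$ if that copy is in a selected block, and $e_u=-1/T$ otherwise. Lemma 4(c) gives $|\sum_{u\in I}e_uy_u|\le4h$ for every interval $I$ of positions.

For $c=0,\dots,\ell$, consider the sublist with sizes in $(2^{-c-1},2^{-c}]$. If $I$ is a prefix of this sublist, then
$$\Big|\sum_{u\in I}e_u\Big|=\Big|\int_0^{2^{c+1}}\sum_{u\in I:\ 1/y_u>z}e_uy_u\,dz\Big|\le2^{c+3}h,$$
because each inner sum is over an interval. Apply Lemma 5 to the sublist with parameter $2^{c+3}h$. Replace its $a$-th selected copy by the job at the last position of $I_a$, and discard the final selected copies that have no set $I_a$.

The positions used are at least $T$ apart, so the jobs are distinct. No job is longer than the copy it replaces. The volume lost is at most $(2^{c+4}h+1)(2^{-c-1}+2^{-c})=O(h)$.

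We also discard the selected copies of size at most $2^{-\ell-1}$. Their volume is at most $n2^{-\ell-1}+4h=O(h)$. Step 3 therefore loses $O(\log^2n)$ in all.

The volume placed plus the total size of the open boxes is now at least the volume of $J_t$ minus $O(d\log^3n)$. If Step 4 leaves a job unassigned, then every open box has less than one unit of free room. Since there are $O(d\log^3n)$ open boxes, the lemma follows. ∎

**Lemma 7.** Given a $T$-fold cover of integer deficiency $\kappa$, we can assign all but the $\kappa+O(d\log^3n)$ longest jobs of each date so that the patterns are respected. The time is polynomial in the length of the cover and the instance.

*Proof.* Remove the $\kappa$ longest jobs of each date and take $T$ copies of the others. By Definition 2, the $a$-th longest copy of a date fits into the $a$-th longest slot of that date. Replace these slots by the copies and delete the other slots.

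Take the bound $V$ of Lemma 6 to be an integer. If a date has at most $2V$ jobs left, remove them all. Otherwise call its $2V$ longest jobs *dummies*, and shrink them to the size of the shortest dummy. Scale the sizes of that date so that this size is 1, and apply Lemma 6.

Suppose that $a$ dummies of a date are unassigned. Its other unassigned jobs then have volume at most $V-a$. Removing the assigned dummies leaves $2V-a\ge2(V-a)$ gaps of size 1. Next Fit packs those other jobs into the gaps. ∎

### 2.3 The Approximation Scheme

Lemmas 3 and 7 together give the following result.

**Theorem 8.** A polynomial time algorithm either correctly reports that an instance of the date problem is not solvable, or finds a dating of cost at most $B$ and a feasible assignment of all but $O(d^2\log^3n)$ jobs.

For $\beta>0$ and $0<\delta\le1$, consider the dates
$$D_t=(1+\delta)^{t-1}\frac{\delta\beta}{nW},\qquad t=1,\dots,d,\tag{1}$$
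where $d=O(\delta^{-1}\log(nW/\delta))$ is the least index with $D_d\ge\beta$. Take any schedule of cost at most $\beta$. Rounding its completion times up to these dates gives cost at most $(1+\delta)\beta+\delta\beta=(1+2\delta)\beta$.

**Theorem 9.** For $P,\alpha_i\mid\ \mid\sum w_jC_j$ there is a deterministic algorithm, polynomial in the input length and $1/\epsilon$, with the following guarantee. It quotes a date $q_j$ for every job, with $\sum_{j\in N}w_jq_j\le(1+\epsilon)\mathrm{OPT}$. It also schedules all but
$$O\big(\epsilon^{-2}\log^2(nW/\epsilon)\log^3n\big)$$
jobs so that they finish by their quoted dates.

*Proof.* Let $\delta=1/\lceil4/\epsilon\rceil$. For $\beta=1,1+\delta,(1+\delta)^2,\dots$, apply Theorem 8 with the dates (1) and
$$a_{it}=A_i(D_t),\qquad c_{jt}=w_jD_t,\qquad B=(1+2\delta)\beta.$$
Stop at the first success, and run the jobs on each machine in order of date.

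The instance is solvable whenever $\beta\ge\mathrm{OPT}$, and $\mathrm{OPT}\ge1$. We therefore stop with $\beta\le(1+\delta)\mathrm{OPT}$, so that $B\le(1+\epsilon)\mathrm{OPT}$. The number of trials is polynomial, since running all jobs on a machine with positive final capacity bounds $\log\mathrm{OPT}$. ∎

One machine with a capacity guarantee can absorb the omitted jobs.

**Corollary 10.** Suppose that $\alpha_1(\tau)\ge\alpha_0>0$ for all $\tau$, while the other machines are arbitrary. A schedule of all jobs with cost at most $(1+\epsilon)\mathrm{OPT}$ can be found in time $2^{\mathrm{poly}(\log(mnW),\,1/\epsilon,\,1/\alpha_0)}$ times a polynomial in the input length.

*Proof.* Let $k$ be the bound of Theorem 9. For each $\beta$, call a job *big* if $w_jp_j>\epsilon^2\alpha_0\beta/k^2$. If $\beta\ge\mathrm{OPT}\ge\sum w_jp_j$, there are at most $k^2/(\epsilon^2\alpha_0)$ big jobs. Skip $\beta$ if there are more.

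Enumerate the machines and dates of the big jobs. Subtract their contributions from the $a_{it}$ and from $B$, discarding guesses that make a bound negative. Apply Theorem 8 to the other jobs. The first success has $\beta\le(1+\epsilon)\mathrm{OPT}$ and cost at most $(1+\epsilon)\mathrm{OPT}$. It omits a set $X$ of at most $k$ jobs, none of them big.

Order $X$ by nondecreasing $p_j/w_j$, and let $S_j$ be the volume up to and including $j$. If $j'$ precedes or equals $j$, then $w_jp_{j'}\le\sqrt{w_jp_jw_{j'}p_{j'}}$. Hence $\sum_{j\in X}w_jS_j\le\epsilon^2\alpha_0\beta$.

Give each job already on $M_1$ the deadline $(1+\epsilon)C_j$. Give each $j\in X$ the deadline $(1+\epsilon)S_j/(\epsilon\alpha_0)$. The volume due by time $(1+\epsilon)\tau$ is at most
$$A_1(\tau)+\epsilon\alpha_0\tau\le A_1((1+\epsilon)\tau),$$
so $M_1$ meets all these deadlines. The total cost is $(1+O(\epsilon))\mathrm{OPT}$, and we rescale $\epsilon$. ∎

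## 3. A Streaming Scheme for $P,\alpha_i\mid stream\mid\sum w_jC_j$

Rounding the sizes as in [9] is no longer safe, since an arbitrarily small increase can push a job past a shutdown. Our sketch keeps the total size exactly. It also keeps approximate ranks, counted from both ends of every interval in a dyadic hierarchy. Shorter intervals are more numerous, but they need less accuracy.

- **Stage 1:** Build the sketch, and derive from it a substitute instance $N'$.
- **Stage 2:** Apply Theorem 9 to $N'$ with a few jobs removed.

### 3.1 Stage 1: Constructing the Sketch

Let $\delta=1/\lceil12/\epsilon\rceil$. Let $\eta=2^{-\lambda}$, where the integer $\lambda\ge0$ is fixed later. Round each weight up to the nearest integer of the form $\lfloor(1+\delta)^a\rfloor$. This increases it by a factor of at most $1+\delta$.

A *class* consists of the jobs with one rounded weight and with sizes in one range $[(1+\delta)^b,(1+\delta)^{b+1})$. There are $\Gamma=O(L^2)$ classes. Within a class we measure sizes in units of $(1+\delta)^b$, so that they lie in $[1,1+\delta)\subseteq[1,2)$.

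**Definition 11.** For $0\le r\le\lambda$, the *cells of level $r$* are the $2^r$ equal half-open intervals that partition $[1,2)$. An *end segment* of a cell is an initial or final subinterval, which may be open or closed at its inner end. Two multisets $Q,Q'\subset[1,2)$ are *$\eta$-similar* if they have the same volume and
$$|Q\cap E|\le(1+2^r\eta)|Q'\cap E|,\qquad|Q'\cap E|\le(1+2^r\eta)|Q\cap E|$$
for every end segment $E$ of every cell of every level $r$.

**Algorithm for constructing the sketch.** For each class $Q$, maintain the following.

1. Its exact volume.
2. The exact number of jobs in each cell.
3. For each cell of level $r$, estimates $\hat F(E)$ for its end segments, satisfying
$$|Q\cap E|\le\hat F(E)\le(1+2^r\eta)|Q\cap E|.\tag{2}$$

**Lemma 12.** The sketch can be maintained deterministically in one pass with $O(\eta^{-1}(\lambda+1)\log^3n)$ numbers per class. From it we can construct, in polynomial time, an instance $N'$ with integer sizes. Each class of $N'$ has the same cardinality as the corresponding class of $N$ and is $\eta$-similar to it.

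*Proof.* We recall the merge-and-reduce method, as used in [22], for initial segments. Final segments are symmetric. Fix a cell of level $r$ and put $\gamma=2^r\eta/(2\log n)$.

To *compress* a multiset, sort it increasingly and single out the ranks $s_0=1$ and $s_{i+1}=\lfloor(1+\gamma)s_i\rfloor+1$. Lower each element to the value at the last such rank at or before it. This leaves $O(\gamma^{-1}\log n)$ distinct values. It multiplies the count of each initial segment by a factor in $[1,1+\gamma]$.

Insert each job as a singleton. Whenever two stored multisets have equal cardinality, merge and compress them. There are $O(\log n)$ stored multisets, and each job is compressed at most $\log n$ times. Since $(1+\gamma)^{\log n}\le1+2^r\eta$, their union gives (2). The $2^r$ cells of a level need $O(\eta^{-1}\log^3n)$ numbers in total.

For the construction of $N'$, write the unscaled sizes of a class as $x_1\le\dots\le x_q$. The exact counts determine which ranks lie in each cell. A bound on the count of an end segment is therefore a bound on a single $x_s$.

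It follows that the nondecreasing integer sequences consistent with the class range, the counts and (2) are described by inequalities $\mathrm{lo}_s\le x_s\le\mathrm{hi}_s$. We may take both bounding sequences to be integral and nondecreasing. The true sequence satisfies these inequalities, so the true volume lies between $\sum_s\mathrm{lo}_s$ and $\sum_s\mathrm{hi}_s$.

Start with $x=\mathrm{lo}$. Raise $x_q,x_{q-1},\dots$ to their upper bounds in turn, stopping when the true volume is reached. The resulting sequence is nondecreasing. It satisfies (2) with the same estimates as the true sequence, so the two are $\eta$-similar. ∎

### 3.2 Stage 2: Computing the Value from the Sketch

The next lemma is the core of the streaming result. Similar multisets may differ in rank by about $\eta n$ jobs or more. Nevertheless, for packing into $M$ bins they differ by only about $\eta M$ jobs, up to logarithmic terms.

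**Lemma 13.** Let $Q$ and $Q'$ be $\eta$-similar, with at most $n$ elements each. Suppose that $Q$ is partitioned into $M$ parts with volumes $v_1,\dots,v_M$. Then all but the
$$O\big((\lambda+1)\eta M+\log^3n\big)$$
longest elements of $Q'$ can be packed into bins of sizes $v_1,\dots,v_M$.

*Proof.* Give each $j\in Q'$ a price $\pi_j\in[0,1]$. Let $K_i$ be the largest price of a multiset drawn from $Q'$, with repetitions allowed, whose volume is at most $v_i$. We first prove that
$$\sum_{j\in Q'}\pi_j-\sum_iK_i\le(2\lambda+3)\eta M.\tag{3}$$

Let $\theta=\max_j\pi_j/p_j\le1$. Define the *penalty* of $j$ as $\varphi_j=\theta p_j-\pi_j\ge0$, and put
$$\Phi=\sum_{j\in Q'}\varphi_j,\qquad U=\sum_i(\theta v_i-K_i).$$
Since $Q$ and $Q'$ have the same volume, the left side of (3) equals $U-\Phi$.

For $y\ge0$, take in each cell of level $r$ the convex hull of the elements of $Q'$ that have penalty at most $y$. Let $H_r(y)$ be the union of these hulls, and put $H_{-1}(y)=[1,2)$. These sets decrease as $r$ grows. For $0\le r\le\lambda$ define
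$$\Delta_r=\int_0^\infty\big|Q\cap(H_{r-1}(y)\setminus H_r(y))\big|\,dy,$$
and define $\Delta'_r$ in the same way with $Q'$ in place of $Q$. Each $j\in Q'$ lies in $H_\lambda(y)$ for $y\ge\varphi_j$. Therefore
$$\Delta'_0+\dots+\Delta'_\lambda\le\Phi.\tag{4}$$

The set $H_{r-1}(y)\setminus H_r(y)$ is a disjoint union of end segments of cells of level $r$. For $r=0$ it is the complement of one interval in $[1,2)$. For $r\ge1$, a cell of level $r-1$ contributes only if both of its children have nonempty hulls. It then contributes the gap between those hulls, which is a final segment of the left child and an initial segment of the right child. Similarity now gives
$$\Delta_r\le(1+2^r\eta)\Delta'_r.\tag{5}$$

We claim that
$$U\le\Delta_0+\dots+\Delta_r+2^{-r}M\qquad\text{for }-1\le r\le\lambda.\tag{6}$$
For $r=-1$, fill each bin with copies of an element of penalty zero. Less than 2 units stay empty, so $\theta v_i-K_i\le2$.

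For $r\ge0$, let $y(x)$ be the least $y$ with $x\in H_r(y)$. Then $\sum_{x\in Q}y(x)=\Delta_0+\dots+\Delta_r$, which is finite by (4) and (5). Each $x\in Q$ has a lower and an upper neighbor in $Q'$, possibly equal to $x$. Both lie in its cell of level $r$ and have penalty at most $y(x)$.

In part $i$, replace every element by its lower neighbor. The volume is then at most $v_i$. Switch to the upper neighbors one at a time, ending at a volume of at least $v_i$. (A similar use of neighbors on both sides appears in the subset sum scheme of [16].) Each switch adds less than $2^{-r}$, so some multiset along the way has volume in $[v_i-2^{-r},v_i]$. Its price is at least $\theta v_i-2^{-r}$ minus the sum of $y(x)$ over part $i$. Summing over $i$ proves (6).

Let $s$ be the first level with $\Delta'_s>2^{1-s}M$, or put $s=\lambda+1$ if there is none. For $r<s$, inequality (5) gives $\Delta_r\le\Delta'_r+2\eta M$. By (6) with $r=s-1$,
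$$U\le\sum_{r<s}\Delta'_r+2s\eta M+2^{1-s}M.$$
If $s\le\lambda$, the last term is less than $\Delta'_s$. Otherwise it equals $\eta M$. In both cases (4) gives $U\le\Phi+(2\lambda+3)\eta M$, which proves (3).

Now choose for each bin a probability distribution over the multisets from $Q'$ that fit into it. Let $z_j$ be the expected total number of occurrences of $j$. By the minimax theorem, the least possible value of $\sum_j(1-z_j)^+$ equals the maximum of the left side of (3) over all prices. It is thus at most $\kappa=\lceil(2\lambda+3)\eta M\rceil$.

This is a linear program with rational coefficients, so we may take the optimal probabilities to have a common denominator $T$. We obtain $T$ multisets for every bin, each with at most $2n$ elements. Any $u$ elements of $Q'$ occur in them at least $T(u-\kappa)$ times in total. They form a $T$-fold cover of deficiency $\kappa$ with one date, and Lemma 7 finishes the proof. Only existence is claimed, so the size of $T$ does not matter. ∎

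In the next lemma, costs refer to the rounded weights, which are at most $2W$.

**Lemma 14.** There is an explicit bound $k_0=O((\lambda+1)\eta mL+L^3)$ with the following property. Suppose that one of $N,N'$ has a schedule of cost $C$ that omits $k'$ jobs. Then the other has a schedule of cost at most $(1+\delta)(1+2\delta)C$ that omits at most $2k'+\Gamma k_0$ jobs. If $k'=0$, it suffices to omit the $k_0$ longest jobs of each class.

*Proof.* The case of an empty schedule is trivial. Otherwise round the completion times up to the dates (1), with $\beta=C$ and $2W$ in place of $W$. There are $d=O(L)$ dates, and the rounded cost is at most $(1+2\delta)C$.

Partition each class into $md+1$ parts: one for each machine and date, and one for the omitted jobs. Apply Lemma 13 to each class, and omit the jobs that it packs into the last part. No machine receives more volume for any date than before, so all dates are met.

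Sizes within a class differ by a factor of less than $1+\delta$. Each part therefore receives at most $1+\delta$ times as many jobs as it had. This gives both the bound on the cost and the bound on the number of omitted jobs. ∎

**Theorem 15.** There is an absolute constant $c$ such that, for every $k\ge cL^5$, the problem $P,\alpha_i\mid stream\mid\sum w_jC_j$ has a deterministic one-pass algorithm that returns $Z$ with
$$\mathrm{OPT}_k\le Z\le(1+\epsilon)\mathrm{OPT}.$$
It keeps $(1+m/k)L^{O(1)}$ bits while reading the stream. It then computes $Z$ in time polynomial in the input length and $1/\epsilon$.

*Proof.* Choose the least $\lambda\ge0$ with $\eta\le k/(cmL^4)$. Then $\eta^{-1}\le2m$, so $\lambda=O(L)$. Lemma 12 gives the memory bound.

Construct $N'$, and delete the $k_0$ longest jobs of each class to obtain $N''$. Apply Theorem 9 to $N''$ with accuracy $\delta$, and let $C$ be the cost of the resulting schedule. If fewer than two jobs remain, omit them and put $C=0$. Return $Z=(1+\delta)(1+2\delta)C$.

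Rounding the weights costs a factor of $1+\delta$. By Lemma 14, the optimum of $N''$ is at most $(1+\delta)^2(1+2\delta)\mathrm{OPT}$. Hence
$$Z\le(1+\delta)^4(1+2\delta)^2\,\mathrm{OPT}\le e^{8\delta}\,\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.$$

The schedule found omits $\Gamma k_0+O(L^5)$ jobs of $N'$. Lemma 14, used in the other direction, gives a schedule for $N$ of cost at most $Z$. It omits at most
$$3\Gamma k_0+O(L^5)=O(\eta mL^4+L^5)=O(k/c)$$
jobs, which is at most $k$ when $c$ is large enough. Restoring the original weights can only lower its cost. ∎

## 4. Lower Bounds

We first show that Theorem 15 is tight up to a factor of $L^{O(1)}$. We use the theorem of Kalyanasundaram and Schnitger [14]: two parties holding $x,y\in\{0,1\}^s$ need $\Omega(s)$ bits of communication to decide, with error at most $1/3$, whether $x_u=y_u=1$ for some $u$.

**Theorem 16.** Let $\rho\ge1$, $k\ge0$ and $m\ge2k+1$. Suppose that a randomized $q$-pass algorithm returns, with probability at least $2/3$, a number $Z$ with $\mathrm{OPT}_k\le Z\le\rho\,\mathrm{OPT}$. Then it uses $\Omega(m/(q(k+1)))$ bits. This holds even for unit weights, $n\le2m$ and $p_{\max}=O(m)$.

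*Proof.* Put $g=2k+1$, $s=\lfloor m/g\rfloor$, $H=12s+8$ and $n=2sg$. Let $sg$ machines have capacity 1, except during $[H,H+\rho nH]$, when they have capacity 0. Any other machines always have capacity 0.

For each $u=1,\dots,s$, the first party contributes $g$ *long* jobs of size $6s+4+2u+x_u$. The second party contributes $g$ *short* jobs of size $6s+3-2u+y_u$. A machine can finish at most two jobs by time $H$, and at most one long job. A long job of index $u$ and a short job of index $v$ have total size
$$H-1+2(u-v)+x_u+y_v.$$

If no $u$ has $x_u=y_u=1$, pair jobs of equal index. All jobs then finish by $H$, so $Z\le\rho nH$.

Suppose instead that $x_u=y_u=1$. Give score 1 to long jobs of index at least $u$. Give score $1/2$ to the other long jobs and to short jobs of index at most $u$, and score 0 to the rest. The jobs that one machine finishes by $H$ have total score at most 1. All jobs together have score $sg+g/2>sg+k$. Thus, even after $k$ omissions, some job finishes after the pause, and $Z\ge\mathrm{OPT}_k>\rho nH$.

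The parties can therefore solve their problem by exchanging the memory contents fewer than $2q$ times. ∎

Next we consider the number of jobs omitted in Theorem 9. For unit weights, no constant number suffices unless P = NP. Indeed, a recent preprint [20] shows that, for every fixed $c$, it is NP-hard to distinguish items that fit into $B$ bins from items that do not fit into $B+c$ bins. Use $B$ machines that pause as above. Omitting $c$ jobs at any fixed ratio would make this distinction, since each omitted item needs at most one extra bin.

For large weights, much more is true. We use Petrank's theorem [21] on three-dimensional matching with $q$ elements in each of the three sets and boundedly many triples per element. For some constant $\gamma>0$, it is NP-hard to distinguish instances with a perfect matching from those whose matchings have at most $(1-\gamma)q$ triples.

**Theorem 17.** There is a constant $\gamma'>0$ such that, for every fixed $\rho\ge1$, it is NP-hard to find a schedule of cost at most $\rho\,\mathrm{OPT}$ that omits at most $\gamma'n$ jobs. This holds with $\log W=O(n\log n)$.

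*Proof.* We adapt the gadget of [18]. Number the elements of the first two sets $1,\dots,2q$, and those of the third set $2q+1,\dots,3q$. We may assume that every element lies in a triple. Create one job for each element $e\le2q$, and $\deg(e)-1$ jobs for each element $e>2q$. Thus $n=\Theta(q)$.

Let $\Lambda=8\lceil\rho\rceil n$. A job of element $e$ has size $2^e$ and weight $\Lambda^{3q-e}$. For each triple $b<c<a$, create a machine and define
$$g(e)=\begin{cases}0&e<b,\\2^b&b\le e<c,\\2^b+2^c&c\le e<a,\\2^a&e\ge a.\end{cases}$$
Its cumulative capacity is 0 on $[0,1]$ and equals $g(e)$ on $[\Lambda^e,\Lambda^{e+1}/2]$ for $0\le e\le3q$. It is linear between these intervals and has slope 1 afterwards. All slopes lie in $[0,1]$.

Call a job of element $e$ *on time* if it finishes by $\Lambda^e$. It then costs at most $\Lambda^{3q}$. Otherwise it costs more than $\Lambda^{3q+1}/2>\rho n\Lambda^{3q}$.

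We have $g(e)\ge2^e$ only for $e\in\{b,c,a\}$, and $g(a)=2^a$. So the machine can finish on time either a single job of $a$, or any subset of the jobs of $b$ and $c$, and nothing else.

Given a perfect matching, let its machines take the jobs of the first two sets, and let every other machine take a job of its third element. All jobs are then on time. Hence $\mathrm{OPT}\le n\Lambda^{3q}$, and a schedule of cost at most $\rho\,\mathrm{OPT}$ runs only on-time jobs.

Now consider any schedule of on-time jobs that omits $k_1$ jobs of the third set and $k_2$ other jobs. Exactly $q+k_1$ machines have no job of the third set, and every third element occurs among them. These machines hold $2q-k_2$ jobs, so at least $q-k_1-k_2$ of them hold two. Deleting at most $k_1$ of the latter makes their third elements distinct. This leaves a matching of size at least $q-2(k_1+k_2)$. The theorem follows for sufficiently small $\gamma'$. ∎

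## 5. Conclusions

We considered total weighted completion time when every machine may have arbitrary capacity. For weights of quasi-polynomial size and fixed $\epsilon$, omitting polylogarithmically many jobs turns an inapproximable problem into one that can be solved within $1+\epsilon$ in polynomial time. Under the data stream model, once $k$ is above a polylogarithmic threshold, the memory needed to estimate the cost with $k$ omitted jobs is $1+m/k$ up to a factor of $L^{O(1)}$.

Several questions remain open. The exponents of the logarithms are probably not optimal. We do not know whether the final computation in Theorem 15 can run in time polynomial in $m$, $L$ and the description of the capacities. Nor do we know whether a second pass can output the schedule in comparable memory. Finally, can Corollary 10 be made polynomial for unit weights?

## References

[1] K. R. Baker, H. L. W. Nuttle. Sequencing independent jobs with a single resource. *Naval Research Logistics Quarterly* 27 (1980).

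[2] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3 (1981).

[3] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6 (1956).

[4] A. R. Choudhury, S. Das, N. Garg, A. Kumar. Rejecting jobs to minimize load and maximum flow-time. SODA 2015.

[5] G. Cormode, P. Veselý. Streaming algorithms for bin packing and vector scheduling. arXiv:1905.04897.

[6] F. Eisenbrand, D. Pálvölgyi, T. Rothvoß. Bin packing via discrepancy of permutations. *ACM Transactions on Algorithms* 9 (2013).

[7] B. Fu, Y. Huo, H. Zhao. Multitasking scheduling with shared processing. arXiv:2204.01859.

[8] B. Fu, Y. Huo, H. Zhao. Streaming algorithms for multitasking scheduling with shared processing. arXiv:2204.01970.

[9] B. Fu, Y. Huo, H. Zhao. Streaming approximation scheme for minimizing total completion time on parallel machines subject to varying processing capacity. arXiv:2204.01976.

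[10] A. Gupta, R. Krishnaswamy, A. Kumar, D. Segev. Scheduling with outliers. APPROX 2009.

[11] N. G. Hall, J. Y.-T. Leung, C.-L. Li. Multitasking via alternate and shared processing: algorithms and complexity. *Discrete Applied Mathematics* 208 (2016).

[12] R. Hoberg, T. Rothvoss. A logarithmic additive integrality gap for bin packing. SODA 2017; arXiv:1503.08796.

[13] K. Jansen. Parameterized approximation scheme for the multiple knapsack problem. *SIAM Journal on Computing* 39 (2009).

[14] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics* 5 (1992).

[15] N. Karmarkar, R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. FOCS 1982.

[16] H. Kellerer, R. Mansini, U. Pferschy, M. G. Speranza. An efficient fully polynomial approximation scheme for the subset-sum problem. *Journal of Computer and System Sciences* 66 (2003).

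[17] E. L. Lawler, J. M. Moore. A functional equation and its application to resource allocation and sequencing problems. *Management Science* 16 (1969).

[18] J. K. Lenstra, D. B. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46 (1990).

[19] N. Megow, J. Verschae. Dual techniques for scheduling on a machine with varying speed. arXiv:1211.6216.

[20] OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, September 2026, github.com/openai/math.

[21] E. Petrank. The hardness of approximation: gap location. *Computational Complexity* 4 (1994).

[22] Q. Zhang, W. Wang. An efficient algorithm for approximate biased quantile computation in data streams. CIKM 2007.
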